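\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}\numberwithin{defn}{section}
\newtheorem{lemma}{Lemma}

\title{Iterated Logarithms in the Worst Case of\\ the Singular Regression Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For each fixed true parameter of a singular regression model, the excess generalization error of the posterior mean is asymptotic to a constant divided by the sample size $n$. We find the limit theorem that holds when the true parameter is the least favorable one for each $n$. In every compact analytic model, the worst error is either $O(1/n)$ or asymptotic to $\kappa\log_k n/(\beta n)$. Here $\log_k$ is the $k$-fold iterated logarithm, $\beta$ is the inverse temperature, and $k$ and $\kappa$ are invariants of the model and the prior. Every positive integer $k$ occurs, and $k\le d+2$ for a model with $d$ parameters. The worst expected functional variance has the exact order $(\log_k n)^{1/2}$. In spite of these divergences, Watanabe's relation between the generalization and training errors holds uniformly in the true parameter.
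\end{abstract}

\section{Introduction}

Let $q(x)$ be a probability density on $\R^M$, let $W\subset\R^d$ be compact, and let $r(x,w)$ be a measurable function from $\R^M\times W$ to $\R^N$. For a true parameter $v\in W$ we observe
\[
Y_i=r(X_i,v)+S_i\qquad(i=1,\dots,n),
\]
where $X_i$ has density $q$, $S_i$ is normal with mean zero and covariance $\sigma^2I$, $\sigma>0$, and all these variables are independent. A prior density $\varphi$ and an inverse temperature $\beta>0$ define the posterior average
\[
E_w[F]=\frac{\int F(w)e^{-\beta H(w)}\varphi(w)dw}{\int e^{-\beta H(w)}\varphi(w)dw},
\qquad H(w)=\frac12\sum_{i=1}^n|Y_i-r(X_i,w)|^2 .
\]
Put $S=N\sigma^2/2$. The generalization error, the training error and the functional variance are
\begin{align*}
G&=S+\frac12\int|E_w[r(x,w)]-r(x,v)|^2q(x)dx,\\
T&=\frac1{2n}\sum_{i=1}^n|Y_i-E_w[r(X_i,w)]|^2,\\
V&=\sum_{i=1}^n\bigl(E_w[|r(X_i,w)|^2]-|E_w[r(X_i,w)]|^2\bigr).
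\end{align*}
For analytic models whose Fisher information may be singular, Watanabe \cite{W} proved that
\begin{gather}
n(E[G]-S)\to\frac{\lambda-\nu}{\beta}+\nu\sigma^2,\qquad E[V]\to\frac{2\nu}{\beta},\label{eq:W1}\\
E[G]=E\Bigl[\Bigl(1+\frac{2\beta V}{nN}\Bigr)T\Bigr]+o(1/n),\label{eq:W2}
\end{gather}
where $\lambda$ is the real log canonical threshold and $\nu$ is the singular fluctuation. For general statistical models see \cite{Wbook,WAIC}.

Equation (\ref{eq:W2}) is offered to a user who does not know where $v$ lies relative to the singularities. However, these limits are taken with $v$ fixed, and $\lambda$ and $\nu$ are discontinuous in $v$. In this paper we ask which limit theorems hold for $G$, $T$ and $V$ if the supremum over $v$ is taken before the limit in $n$. We list all the possible rates, identify the leading constant for $G$ and $T$, and prove that (\ref{eq:W2}) remains true.

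The closest work in singular learning theory is that of Watanabe and Amari \cite{WA}. For particular layered models they studied true distributions at Kullback distance $c/n$ from a singularity, with $c$ fixed. The divergences found below require $c\to\infty$. Wang and Yang \cite{WY} recently gave finite-sample upper bounds of order $\lambda\log n/n$ for a fixed true distribution. Upper bounds through ratios of prior probabilities of concentric balls appear in Ghosal, Ghosh and van der Vaart \cite{GGV}, and Lemma \ref{lem:moment} below uses their idea. It is also known that consistent model selection, like Hodges' estimator, has unbounded normalized maximal risk \cite{Yang,LP}. The jump of the posterior that causes our divergences is of the same nature. None of these results determines the worst-case rates of analytic models.

On the geometric side, Buggenhout, Stout and Vandebrouck \cite{BSV} proved that a finite nonzero supremum of a nonnegative constructible function, such as a volume in a subanalytic family, has the order $t^a|\log t|^b$ as a parameter $t$ tends to zero. We need the supremum of a \emph{quotient} of two volumes. Their conclusion fails for quotients, as the Appendix shows, and section \ref{sec:log} gives the classification that we use in its place.

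\vskip3mm\noindent
{\bf Example} Let $q$ be uniform on $[-1,1]$ and let the prior be uniform. For $r(x,w)=a\sin(bx)$ on $W=[-1,1]^2$ we shall prove
\[
\sup_{v\in W}(E[G]-S)\sim\frac{\log\log n}{\beta n}.
\]
For the sum of two such units on the unit ball of $\R^4$, which is the example of \cite{W}, the worst error is asymptotic to a positive multiple of $\log n/n$. There is also a model with four parameters whose worst error is asymptotic to $\log\log\log n/(\beta n)$.

\section{Main Results}

We write $A\asymp B$ if $cB\le A\le CB$ for positive constants $c,C$. Let $\log_0x=x$ and $\log_kx=\log(\log_{k-1}x)$. The norm of $L^p(q)$ is $|\cdot|_p$, and the inner product of $L^2(q)$ is $\langle\cdot,\cdot\rangle$.

\vskip3mm\noindent
{\bf Basic Assumptions.}\\
(A1) The compact set $W$ is defined by finitely many real analytic inequalities $\pi_j(w)\ge0$. The prior is $\varphi=\varphi_1\varphi_2$, where $\varphi_1$ is analytic near $W$ and nonnegative on $W$, and $\varphi_2$ is positive and continuous.\\
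(A2) The map $w\mapsto r(\cdot,w)$ extends to an $L^8(q)$-valued analytic function on an open set $W^*\supset W$.\\
(A3) Every nonempty relatively open subset of $W$ has positive prior probability.

\vskip3mm\noindent
The first two assumptions correspond to those of \cite{W}. The third says that $v$ ranges over the support of the prior. All three are assumed throughout. Define
\begin{gather*}
K(w,v)=\frac12|r(\cdot,w)-r(\cdot,v)|_2^2,\qquad
\mu_v(t)=\int_{\{w\in W;\,K(w,v)\le t\}}\varphi_1(w)dw,\\
D(t)=\sup_{v\in W}\log\frac{\mu_v(2t)}{\mu_v(t)}\qquad(t>0).
\end{gather*}
By (A3) and compactness, $D$ is bounded on $[t_0,\infty)$ for every $t_0>0$. For $s>0$ let $\tau(v,s)$ be the largest $t\ge0$ that maximizes $\mu_v(t)e^{-st}$. It exists because $\mu_v$ is bounded and upper semicontinuous. The statements below are proved in section \ref{sec:proof}, except for Theorem \ref{th:examples}, which is proved in the Appendix.

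\begin{lemma}\label{lem:depth}
Either $D$ is bounded, or there is a unique integer $k$ with $1\le k\le d+2$ such that $D(t)\asymp\log_k(1/t)$ as $t\to0$.
\end{lemma}

\begin{lemma}\label{lem:kappa}
In the second case of Lemma \ref{lem:depth}, the limit
\[
\kappa=\lim_{s\to\infty}\frac{s}{\log_ks}\sup_{v\in W}\tau(v,s)
\]
exists and satisfies $0<\kappa<\infty$.
\end{lemma}

\begin{defn}
We call $k$ the logarithmic depth and $\kappa$ the jump constant. If $D$ is bounded, we put $k=\infty$ and $\log_\infty n=1$.
\end{defn}

Neither number depends on $\sigma$, $\beta$ or $\varphi_2$. They govern the worst case as $\lambda$ and $\nu$ govern the case of a fixed true parameter.

\begin{theorem}\label{th:limit}
Let $\beta>0$ be fixed. If $k<\infty$, then
\begin{align}
\lim_{n\to\infty}\frac{n}{\log_kn}\sup_{v\in W}(E[G]-S)&=\frac\kappa\beta,\label{eq:G}\\
\lim_{n\to\infty}\frac{n}{\log_kn}\sup_{v\in W}(E[T]-S)&=\frac\kappa\beta,\label{eq:T}\\
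\sup_{v\in W}E[V]&\asymp\sqrt{\log_kn}\qquad(n\to\infty).\label{eq:V}
\end{align}
If $k=\infty$, then $n(E[G]-S)$, $n(E[T]-S)$ and $E[V]$ remain bounded as $n\to\infty$, uniformly in $v$.
\end{theorem}

In particular, no such model has a worst error of order $\sqrt{\log n}/n$ or $(\log\log n)^2/n$. Equation (\ref{eq:T}) shows that the loss comes from underfitting, since the training error rises together with the generalization error. The next theorem makes their relation precise.

\begin{theorem}\label{th:state}
For every fixed $\beta>0$ and every depth $k\le\infty$,
\[
\sup_{v\in W}\Bigl|E[G]-E\Bigl[\Bigl(1+\frac{2\beta V}{nN}\Bigr)T\Bigr]\Bigr|
=O\Bigl(\frac{\log_kn}{n^{3/2}}\Bigr).
\]
\end{theorem}

Thus (\ref{eq:W2}) is uniform even when (\ref{eq:W1}) is not. In \cite{W} it was proved for a fixed $v$, with remainder $o(1/n)$ and with $L^{12}(q)$ in place of $L^8(q)$.

The depth also determines how far the temperature must be lowered to remove the loss.

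\begin{theorem}\label{th:cool}
Let $k<\infty$, and let $\beta=\beta_n$ satisfy $c\le\beta_n\le C\log_kn$ for some constants $c,C>0$ and all large $n$. Then $\sup_v(E[G]-S)=O(1/n)$ if and only if $\liminf\beta_n/\log_kn>0$.
\end{theorem}

Hence the minimax error is always $O(1/n)$. The iterated logarithms are produced by averaging over the prior at a fixed temperature. Finally, every depth occurs.

\begin{theorem}\label{th:examples}
In {\rm(1)} and {\rm(2)}, let $q$ be any density on $\R$ with bounded support and let the prior be uniform.\\
{\rm(1)} The model $a_1\sin(b_1x)+a_2\sin(b_2x)$ on the unit ball of $\R^4$ has $k=1$.\\
{\rm(2)} The model $a\sin(bx)$ on $[-1,1]^2$ has $k=2$ and $\kappa=1$.\\
{\rm(3)} For every integer $k\ge2$ there are a model and an analytic prior on a box of dimension $d=2k-2$ with depth $k$ and $\kappa=1$.
\end{theorem}

\section{Preparation of Proof}\label{sec:prep}

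This section reduces the statistical problem to the function $\tau$. It uses Lemmas \ref{lem:depth} and \ref{lem:kappa}, whose proofs do not depend on it. We write
\begin{gather*}
f(x,w)=r(x,w)-r(x,v),\qquad K(w)=K(w,v),\\
h=\log_kn,\qquad s=\beta n,\qquad Q(w)=sK(w).
\end{gather*}
We allow $\beta$ to depend on $n$ within a range $c\le\beta\le Ch$, and we take $n$ so large that $h\ge1$. Constants $c,C>0$ may change from line to line, but never depend on $n$ or $v$. The $L^p$ norm of a random variable is $\|\cdot\|_p$.

The first lemma is the factorization used in \cite{W}, applied to the pair $(w,v)$.

\begin{lemma}\label{lem:secant}
There are functions $\psi_j$ with $\sum_j|\psi_j|_8<\infty$ such that, for all $w,v\in W$,
\[
f(\cdot,w)=\sqrt{K(w,v)}\sum_jc_j(w,v)\psi_j,\qquad|c_j(w,v)|\le1 .
\]
\end{lemma}
\begin{proof}
The function $K$ is analytic on $W^*\times W^*$. Where it vanishes identically there is nothing to prove. Over a neighborhood of any other point, Hironaka's theorem \cite{Hir} gives a proper surjective analytic map $g$ from a manifold such that, in local coordinates, $K(g(u))=u^{2\alpha}\phi(u)$. Here $\alpha$ is a multi-index and $\phi>0$ is analytic. If $\alpha_1>0$, the $L^8(q)$-valued analytic function $f\circ g$ vanishes on $u_1=0$, so it is divisible by $u_1$. By repetition, $f\circ g=u^\alpha a(u)$ with $a$ analytic. Hence $f=\pm\sqrt K\,a/\sqrt\phi$.

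Expand $a/\sqrt\phi=\sum_ja_ju^j$ on a cube $|u_i|\le\rho$ such that $\sum_j\rho^{|j|}|a_j|_8<\infty$. The images of finitely many such cubes cover $W\times W$. Take all the functions $\rho^{|j|}a_j$ from these cubes.
\end{proof}

Define two random variables, which do not depend on $v$, by
\begin{align*}
\xi&=\sum_j\Bigl|\frac1{\sqrt n}\sum_iS_i\cdot\psi_j(X_i)\Bigr|,\\
\eta&=\sum_{j,l}\Bigl|\frac1{\sqrt n}\sum_i\bigl(\psi_j(X_i)\cdot\psi_l(X_i)-\langle\psi_j,\psi_l\rangle\bigr)\Bigr| .
\end{align*}
The Minkowski and Marcinkiewicz--Zygmund inequalities give $\|\xi\|_8+\|\eta\|_4\le C$. By Lemma \ref{lem:secant} and Fubini's theorem, for each $v$, almost surely and for almost all $w,w'$,
\begin{gather}
\Bigl|\sum_iS_i\cdot f(X_i,w)\Bigr|\le\xi\sqrt{nK(w)},\label{eq:xi}\\
\Bigl|\sum_if(X_i,w)\cdot f(X_i,w')-n\langle f(\cdot,w),f(\cdot,w')\rangle\Bigr|\le\eta\sqrt{nK(w)K(w')}.\label{eq:eta}
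\end{gather}
The posterior is proportional to $e^{-\widehat Q}\varphi$, where $\widehat Q(w)=\beta(H(w)-H(v))$, and these bounds give
\begin{equation}\label{eq:Qhat}
|\widehat Q-Q|\le\xi\sqrt{\beta Q}+\eta Q/\sqrt n .
\end{equation}

Put $m(y)=\mu_v(y/s)$. It is comparable to the prior probability of $\{Q\le y\}$. By Lemma \ref{lem:depth}, $m(2y)\le e^{C_0h}m(y)$ for $y\ge1$. Splitting $W$ at the levels $Q=2^jh$, we obtain
\begin{equation}\label{eq:ratio}
\int e^{-Q/4}\varphi\,dw\le Cm(h)\Bigl(1+\sum_{j\ge1}e^{h(C_0j-2^{j-3})}\Bigr)\le e^{Ch}\int e^{-3Q/2}\varphi\,dw ,
\end{equation}
because the last integral is at least $ce^{-3h/2}m(h)$.

\begin{lemma}\label{lem:moment}
The random variable $R=nE_w[K]=E_w[Q]/\beta$ satisfies $\|R\|_2\le Ch/\beta$.
\end{lemma}
\begin{proof}
If $\eta\le\sqrt n/4$, then (\ref{eq:Qhat}) gives $|\widehat Q-Q|\le Q/2+\beta\xi^2$. By (\ref{eq:ratio}), $E_w[e^{Q/4}]\le\exp(Ch+2\beta\xi^2)$, and Jensen's inequality gives $R\le C(h/\beta+\xi^2)$. If $\eta>\sqrt n/4$, then $R\le n\max K\le C\eta^2$. Since $h/\beta\ge c$, the lemma follows.
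\end{proof}

Let us introduce four more random variables,
\begin{align*}
A_1&=n|E_w[f]|_2^2,& A_2&=\sum_iE_w[|f(X_i,w)|^2],\\
A_3&=\sum_i|E_w[f(X_i,w)]|^2,& B&=\sum_iS_i\cdot E_w[f(X_i,w)].
\end{align*}
Then
\begin{equation}\label{eq:GTV}
G=S+\frac{A_1}{2n},\qquad T=\frac1{2n}\sum_i|S_i|^2-\frac Bn+\frac{A_3}{2n},\qquad V=A_2-A_3 .
\end{equation}
Averaging (\ref{eq:xi}) and (\ref{eq:eta}) over the posterior gives
\begin{equation}\label{eq:AB}
|B|\le\xi\sqrt R,\qquad|A_2-2R|\le\frac{\eta R}{\sqrt n},\qquad|A_3-A_1|\le\frac{\eta R}{\sqrt n}.
\end{equation}
For fixed inputs, $\sum_i\nabla_{S_i}\cdot E_w[f(X_i,w)]=\beta V$. Gaussian integration by parts therefore gives the exact identity of \cite[Lemma 4]{W},
\begin{equation}\label{eq:stein}
E[B]=\beta\sigma^2E[V].
\end{equation}

\begin{lemma}\label{lem:reduce}
Uniformly in $v$, the three numbers
\[
\beta E[V],\qquad n(E[G]-S)-E[R],\qquad n(E[T]-S)-E[R]
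\]
are $O(\sqrt{h/\beta})$.
\end{lemma}
\begin{proof}
The first bound follows from (\ref{eq:AB}), (\ref{eq:stein}) and Lemma \ref{lem:moment}. Both $A_1/2$ and $A_3/2$ differ from $R-V/2$ by at most $\eta R/\sqrt n$, whose expectation is $O(h/(\beta\sqrt n))$. Now use (\ref{eq:GTV}).
\end{proof}

\begin{lemma}\label{lem:conc}
If $k<\infty$ and $\beta=o(h)$, then $\sup_vE[R]\sim\kappa h/\beta$.
\end{lemma}
\begin{proof}
Fix $0<\epsilon<1/2$ and put $y_\pm=s\,\tau(v,(1\mp\epsilon)s)$. By Lemma \ref{lem:kappa},
\begin{equation}\label{eq:ypm}
\sup_vy_\pm\sim\frac{\kappa h}{1\mp\epsilon}.
\end{equation}
By the definition of $\tau$, $m(y_\pm)>0$, and for $z\ge0$
\[
m(y_++z)\le m(y_+)e^{(1-\epsilon)z},\qquad m(y_--z)\le m(y_-)e^{-(1+\epsilon)z},
\]
where $m$ is zero at negative arguments. Choose a constant $0<\delta\le\epsilon/2$ such that $2\delta(y_\pm+h)\le\epsilon^2h/4$ for all $v$ and all large $n$. The event
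\[
\Omega_n=\{\xi\sqrt{\beta/h}+\eta/\sqrt n\le\delta\}
\]
does not depend on $v$, and its probability tends to one. On $\Omega_n$ we have $|\widehat Q-Q|\le\delta(Q+h)$, and hence
\[
\int e^{-\widehat Q}\varphi\,dw\ge c\,m(y_\pm)\exp(-y_\pm-\delta(y_\pm+h)).
\]
It follows that each of the two shells $\{z\le Q-y_+\le z+1\}$ and $\{z\le y_--Q\le z+1\}$ has posterior probability at most $C\exp(-\epsilon z/2+\epsilon^2h/4)$. For $z\ge\epsilon h$ this is at most $Ce^{-\epsilon z/4}$. Summing over $z=\epsilon h,\epsilon h+1,\dots$, we obtain on $\Omega_n$
\[
y_--\epsilon h-C_\epsilon\le E_w[Q]\le y_++\epsilon h+C_\epsilon .
\]
By Lemma \ref{lem:moment} and the Cauchy--Schwarz inequality, the complement of $\Omega_n$ contributes $o(h)$ to $E[E_w[Q]]$, uniformly in $v$. Take the expectation and the supremum over $v$, use (\ref{eq:ypm}), and let $\epsilon\to0$.
\end{proof}

\section{Volumes in Subanalytic Families}\label{sec:vol}

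In what follows, \emph{subanalytic} means globally subanalytic, and \emph{definable} means definable in $\R_{\rm an,exp}$, the real field with restricted analytic functions and the exponential. The set $W$ and the functions $K$ and $\varphi_1$ on it are subanalytic. We use three known facts.

\vskip2mm\noindent
(F1) \emph{Preparation theorem} \cite{Par,LR}. Let $F_1,\dots,F_l$ be positive subanalytic functions of $(x,y)$ on a subanalytic subset of $\R^p\times\R$. This set is a finite disjoint union of graphs of subanalytic functions of $x$ and of subanalytic bands
\[
\{(x,y);\ x\in X',\ \alpha(x)<\pm(y-\zeta(x))<\gamma(x)\},\qquad\alpha<\gamma,
\]
on each of which $F_i\asymp A_i(x)|y-\zeta(x)|^{p_i}$ with $p_i\in\mathbb Q$. The center $\zeta$ and the functions $A_i>0$ are subanalytic. The edges $\alpha,\gamma$ are positive subanalytic functions, except that $\alpha\equiv0$ and $\gamma\equiv\infty$ are allowed.

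\vskip2mm\noindent
(F2) \emph{Definability.} Finite volumes of the fibers of a subanalytic family are definable functions of the parameters \cite{CLR}. Hence $\mu_v(t)$, $D(t)$ and $\tau(v,s)$ are definable. The structure $\R_{\rm an,exp}$ is o-minimal \cite{DM}. Thus a definable function of one variable is monotone and continuous near each end of its domain, and a point can be chosen definably from each member of a definable family of nonempty sets \cite{Dries}.

\vskip2mm\noindent
(F3) \emph{Levels} \cite{MM}. If $g$ is definable and $g(x)\to+\infty$ as $x\to+\infty$, there is an integer $l$ such that $\log_ig(x)\sim\log_{i+l}x$ for all large $i$. We call $l$ the level of $g$, so that $\log_lx$ has level $l$.

\vskip2mm
The exact volume formula of \cite{CLR} may contain terms that cancel. To estimate a quotient we need a formula with positive terms only.

\begin{lemma}\label{lem:volume}
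There are finitely many subanalytic functions $a_j>0$ and $b_{ji}\ge3$ on $W\times(0,\infty)$ such that
\[
\mu_v(t)\asymp\sum_ja_j(v,t)\prod_i\log b_{ji}(v,t).
\]
\end{lemma}
\begin{proof}
Call $a\prod_i\log b_i$ a term if $a\ge0$ and $b_i\ge3$ are subanalytic. We claim that, if a term $F(x,y)$ is integrable in $y\in\R$ for every $x$, then $\int F\,dy$ is comparable to a finite sum of terms.

Apply (F1) to $a$ and the $b_i$ on $\{a>0\}$. Graphs contribute nothing. On a band put $u=\log|y-\zeta(x)|$, which ranges over $I=(\log\alpha,\log\gamma)$. Then $a\,dy\asymp A(x)e^{pu}du$ and $b_i\asymp B_i(x)e^{p_iu}$ with rational $p,p_i$. After multiplying $B_i$ by a constant, we have
\[
\log b_i\asymp l_i(u):=\log B_i(x)+p_iu\ge\log3\qquad(u\in I).
\]
Suppose $p\ne0$, and let $u_0$ be the end of $I$ where $e^{pu}$ is larger. It is finite by integrability. The ratio $l_i(u)/l_i(u_0)$ and its inverse are at most $1+|p_i||u-u_0|$. Therefore
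\[
\int_Ie^{pu}\prod_il_i(u)du\asymp e^{pu_0}\min(1,|I|)\prod_il_i(u_0).
\]
Suppose $p=0$. Then $I$ is bounded; let $u_0$ be its midpoint. A positive affine function on $I$ is at most twice its value at $u_0$, and on the middle half of $I$ it is at least half that value. Hence the integral is comparable to $|I|\prod_il_i(u_0)$.

In both cases $e^{u_0}$ is subanalytic, and
\[
\min(1,|I|)\asymp1-\alpha/\gamma,\qquad|I|\asymp(1-\alpha/\gamma)\log(3\gamma/\alpha)\quad\text{if }|I|<\infty .
\]
This proves the claim.

Apply it $d$ times to the product of $\varphi_1(w)$ and the indicator of $\{w\in W,\ K(w,v)\le t\}$. At each step the terms are bounded and have bounded support in the remaining coordinates of $w$, so they are integrable. Finally, since $\mu_v(t)>0$, some resulting term is positive at each point. Wherever a term vanishes, replace it by the first positive one.
\end{proof}

The next lemma is a bounded-distance form of the fact that logarithmic limit sets are polyhedral; see Alessandrini \cite{Ale}.

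\begin{lemma}\label{lem:cone}
Let $F_1,\dots,F_l$ be positive subanalytic functions on a nonempty subanalytic subset of $\R^p$. The image of $(\log F_1,\dots,\log F_l)$ is at finite Hausdorff distance from a finite union of closed polyhedral cones of dimension at most $p$.
\end{lemma}
\begin{proof}
We use induction on $p$. For $p=0$ take the cone $\{0\}$. Otherwise apply (F1). Graphs are covered by the induction hypothesis. On a band,
\[
\log F_i=\log A_i(x)+p_iu+O(1),\qquad\log\alpha(x)<u<\log\gamma(x).
\]
If a bound on $u$ is infinite, omit it from what follows. By induction, the image of $((\log A_i)_i,\log\alpha,\log\gamma)$ is at finite Hausdorff distance from a union $P'$ of cones of dimension at most $p-1$. Write the points of $P'$ as $((A_i')_i,\alpha',\gamma')$. On $P'$ we have $\alpha'\le\gamma'+C$, and hence $\alpha'\le\gamma'$ by homogeneity. The required set for this band is
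\[
\{(A_i'+p_iu)_i\,;\ ((A'_i)_i,\alpha',\gamma')\in P',\ \alpha'\le u\le\gamma'\}.\qedhere
\]
\end{proof}

\section{Iterated Logarithms}\label{sec:log}

The two preceding lemmas turn the study of $D$ into the following extremal problem. For a real number $z$ put $\ell(z)=\log\max(z,1)$, and apply $\ell$ to vectors coordinatewise.

\begin{lemma}\label{lem:hardy}
Let $P$ be a finite union of closed polyhedral cones of dimension at most $p$, with points $z=(z_0,z_1,\dots)$. Let $\Psi$ be a difference of two maxima of finitely many linear forms. Assume that
\[
\Theta(x)=\sup\{\Psi(z,\ell(z));\ z\in P,\ z_0\le x\}\qquad(x\ge0)
\]
is finite and unbounded. Then $\Theta(x)\asymp\log_jx$ as $x\to\infty$, for some integer $0\le j\le p$.
\end{lemma}

The idea is that, at any other rate, a nearly optimal $z$ could be deformed so as to double the value of $\Psi$ while $x$ stays fixed.

\begin{proof}
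Let $\mathcal H$ be the ordered field of germs at $x=+\infty$ of definable functions. For nonzero germs write $g\prec g'$ if $g/g'\to0$, and $g\preceq g'$ if $g/g'$ is bounded. Two germs are in the same \emph{class} if their ratio has a finite nonzero limit. In a finite-dimensional real subspace of $\mathcal H$, any choice of one positive germ from each class that occurs is a basis $e_1\prec\dots\prec e_r$. Indeed, such germs are independent, and subtracting a suitable multiple of one of them lowers the class of any given nonzero element. The sign of an element is the sign of its last nonzero coordinate in this basis.

By (F2), choose a definable $z(x)\in P$ with $z_0(x)\le x$ and
\[
\theta:=\Psi(z,\ell(z))\ge\Theta-1 .
\]
For large $x$ the curve $z(x)$ lies in a single cone of $P$.

\vskip2mm\noindent
\emph{Step 1. Admissible maps.} Let $\mathcal E\subset\mathcal H$ be a subspace that contains $1$, $x$, and all $z_i$ and $\ell(z_i)$. Then $\theta\in\mathcal E$. Call a linear map $\Lambda:\mathcal E\to\mathcal H$ admissible if it is strictly increasing, fixes $1$ and $x$, and satisfies
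\begin{equation}\label{eq:compat}
\Lambda(\ell(z_i))=\ell(\Lambda z_i)+O(1)\qquad\text{for all }i.
\end{equation}
An increasing linear map that fixes $1$ preserves boundedness and divergence to $+\infty$. Thus (\ref{eq:compat}) is automatic unless $z_i\to+\infty$.

An admissible map preserves linear inequalities. Hence $\Lambda z\in P$, $\Lambda z_0\le x$, and $\Lambda$ commutes with $\Psi$. Since $\Psi$ is Lipschitz,
\[
\Lambda\theta=\Psi(\Lambda z,\ell(\Lambda z))+O(1)\le\Theta+O(1)\le\theta+O(1).
\]
So \emph{no admissible map satisfies $\Lambda\theta\sim2\theta$.}

\vskip2mm\noindent
\emph{Step 2. Choice of $\mathcal E$.} By (F3) there is $J$ with $\log_Jx\prec\theta$. Start with the span of $1$, the $z_i$, the $\ell(z_i)$, and $\log_0x,\dots,\log_Jx$. For each class $\succeq\theta$ that occurs, take a positive representative $g$ and adjoin $\log g$. Treat in the same way any new class $\succeq\theta$.

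One adjunction creates at most one new class, since it raises the dimension by at most one. The new class is $\preceq\log g$: if $g'$ is an old element and $g'+\log g\succ\log g$, then $g'+\log g\sim g'$. Thus each original class $g$ starts a single chain, whose $i$th member is $\preceq\log_ig$. By (F3), $\log_ig\prec\theta$ for large $i$, so the process stops.

We obtain a finite-dimensional space $\mathcal E$. Choose a basis $e_1\prec\dots\prec e_r$ of positive germs that includes $1$ and $\log_0x,\dots,\log_Jx$, and that includes $\theta$ if its class is different from theirs. For every $e_i\succeq\theta$ there is $g_i\in\mathcal E$ with
\[
g_i=\log e_i+O(1).
\]
We take $g_i=\log e_i$ whenever $\log e_i\in\mathcal E$. Since $g_i\prec e_i$, it is a combination of $e_1,\dots,e_{i-1}$.

\vskip2mm\noindent
\emph{Step 3. The rate is an iterated logarithm.} Suppose that $\theta$ is not comparable to any $\log_jx$, $j\ge0$. Then $\theta=e_a$ for some $a$. Define recursively
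\[
\Lambda e_i=e_i\quad(i<a),\qquad\Lambda e_a=2e_a,\qquad\Lambda e_i=\exp(\Lambda g_i)\quad(i>a).
\]
Then
\begin{equation}\label{eq:logL}
\log\Lambda e_i=\Lambda g_i+O(1)\qquad(i\ge a).
\end{equation}
We show by induction that $\Lambda e_1\prec\dots\prec\Lambda e_i$. This is clear for $i\le a$. Let $i>a$. By the induction hypothesis, $\Lambda$ is increasing on the span of $e_1,\dots,e_{i-1}$, which contains $1$ and $g_i-g_{i-1}$. As $g_i-g_{i-1}\to+\infty$, also $\Lambda g_i-\Lambda g_{i-1}\to+\infty$. By (\ref{eq:logL}), $\Lambda e_{i-1}\prec\Lambda e_i$. Hence $\Lambda$ is strictly increasing on $\mathcal E$.

The map fixes each $\log_jx\prec\theta$ with $j\le J$. If $\log_jx\succ\theta$, then $\Lambda(\log_jx)=\exp\Lambda(\log_{j+1}x)$. Downward induction on $j$ gives $\Lambda x=x$.

Let $z_i\to+\infty$. If $z_i\prec\theta$, then $\Lambda$ fixes both $z_i$ and $\ell(z_i)$. Otherwise $z_i\asymp e_b$ for some $b\ge a$. Then $\Lambda z_i\asymp\Lambda e_b$, and $\ell(z_i)-g_b$ is a bounded element of $\mathcal E$. So (\ref{eq:compat}) follows from (\ref{eq:logL}).

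Thus $\Lambda$ is admissible and $\Lambda\theta=2\theta$, contrary to Step 1. We conclude that $\theta\asymp\log_jx$ for some $j\ge0$.

\vskip2mm\noindent
\emph{Step 4. The bound on $j$.} Suppose $j>p$. The germs $z_i$ span a space of dimension at most $p$, so those that tend to $+\infty$ have at most $p$ different levels. Choose $l\in\{0,\dots,j-1\}$ that is not one of these levels. Define $\phi(x)$ by $\log_j\phi=2\log_jx$. Composition with $\phi$ preserves levels, since $\log_i\phi\sim\log_ix$ for $i>j$. Now define
\[
\Lambda e_i=\begin{cases}
e_i\circ\phi&\text{if $e_i$ is bounded or has level $>l$},\\
e_i&\text{if $e_i$ has level $l$},\\
\exp(\Lambda g_i)&\text{if $e_i$ has level $<l$}.
\end{cases}
\]
In the last case $e_i\succ\theta$, so $g_i$ is defined.

We show by induction that $\Lambda$ preserves the level of each unbounded $e_i$ and that $\Lambda e_{i-1}\prec\Lambda e_i$. The first assertion is clear in the first two cases. In the third, $\Lambda g_i$ has the level of $g_i$ by the induction hypothesis, and exponentiation lowers the level by one. The second assertion is clear if $e_{i-1}$ and $e_i$ both belong to the first case or both to the second. It follows as in Step 3 if both belong to the third. If they belong to different cases, it follows from the preservation of levels.

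So $\Lambda$ is strictly increasing. It fixes $1$ and $\log_lx$, and therefore $x$. For $z_i$ of level $>l$, (\ref{eq:compat}) holds because $\Lambda$ acts on $z_i$ and $\ell(z_i)$ by composition. For $z_i$ of level $<l$ it holds as in Step 3. No $z_i$ has level $l$. Hence $\Lambda$ is admissible. But $\Lambda\theta=\theta\circ\phi\sim2\theta$, which again contradicts Step 1.
\end{proof}

\section{Proof of Main Theorems}\label{sec:proof}

\subsection{Proof of Lemma \ref{lem:depth}}
\begin{proof}
Let $z(v,t)$ be the vector that consists of $z_0=\log(1/t)$ and the logarithms of all the functions $a_j,b_{ji}$ of Lemma \ref{lem:volume}, evaluated at $(v,t)$ and at $(v,2t)$. That lemma gives
\[
\log\mu_v(t)=\max_j\Bigl\{\log a_j+\sum_i\ell(\log b_{ji})\Bigr\}+O(1).
\]
Hence $\log(\mu_v(2t)/\mu_v(t))=\Psi(z,\ell(z))+O(1)$, with $\Psi$ as in Lemma \ref{lem:hardy}. By Lemma \ref{lem:cone}, the image of $z$ is at finite Hausdorff distance from a union $P$ of cones of dimension at most $d+1$. The function $\Psi(z,\ell(z))$ is Lipschitz in $z$. Therefore, for large $x$,
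\[
\Theta(x-C)-C\le\sup_{t\ge e^{-x}}D(t)\le\Theta(x+C)+C .
\]
In particular $\Theta$ is finite. If $D$ is unbounded, Lemma \ref{lem:hardy} shows that the middle expression is comparable to $\log_jx$ with $0\le j\le d+1$. By (F2), $D$ is monotone near $0$, so this expression equals $D(e^{-x})$ for large $x$. Take $k=j+1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:kappa}}
\begin{proof}
The definition of $\tau=\tau(v,s)$ has two immediate consequences. If $\tau>0$ and $0<\epsilon<1$, then
\begin{equation}\label{eq:up}
(1-\epsilon)s\tau\le\log\frac{\mu_v(\tau)}{\mu_v(\epsilon\tau)} .
\end{equation}
If $0<t<t'$, then
\begin{equation}\label{eq:low}
\log\frac{\mu_v(t')}{\mu_v(t)}>st'\quad\Longrightarrow\quad\tau>t .
\end{equation}
If $\tau\ge2/s$, then (\ref{eq:up}) gives $s\tau\le2D(\tau/2)\le C\log_ks$. In the other direction, let $t=c\log_ks/s$ with a small constant $c>0$. By Lemma \ref{lem:depth}, $D(t)>2st$ for large $s$. So (\ref{eq:low}) with $t'=2t$ gives $\tau(v,s)>t$ for some $v$. Thus $s\sup_v\tau(v,s)/\log_ks$ stays between two positive constants. It is definable, so it converges by (F2).
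\end{proof}

\subsection{Proof of Theorem \ref{th:limit}}
\begin{proof}
Lemmas \ref{lem:moment} and \ref{lem:reduce} give the case $k=\infty$. For $k<\infty$, Lemmas \ref{lem:reduce} and \ref{lem:conc} give (\ref{eq:G}), (\ref{eq:T}) and the upper bound in (\ref{eq:V}). For the lower bound we find a true parameter at which the posterior is divided between two separated sets.

Let $\Pi$ be the probability measure proportional to $e^{-Q}\varphi\,dw$. By (\ref{eq:ratio}), there is a constant $C_1$ such that, uniformly in $v$,
\begin{equation}\label{eq:Pi}
\Pi[e^{Q/2}]\le e^{Ch},\qquad\Pi(Q>C_1h)\to0 .
\end{equation}

\vskip2mm\noindent
\emph{Step 1. A jump next to a flat interval.} By Lemma \ref{lem:depth} and (F2), there are $\gamma_1>0$ and a continuous definable curve $v(t)$ such that, for small $t$,
\begin{equation}\label{eq:jump}
\mu_{v(t)}(2t)\ge\exp(3\gamma_1\log_k(1/t))\,\mu_{v(t)}(t).
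\end{equation}
Apply (F1) to the functions $a_j(v,y)$ and $b_{ji}(v,y)$ of Lemma \ref{lem:volume}. Over $v(t)$ there are finitely many graphs, ends of bands and centers. Each of them, divided by $t$, has a limit in $[-\infty,\infty]$ as $t\to0$. Choose $0<c_0<1/18$ so that none of the limits lies in $[c_0,18c_0]$. For small $t$ the interval $c_0t\le y\le18c_0t$ lies in one band, and the distance from $y$ to its center varies on this interval by a bounded factor. Lemma \ref{lem:volume} gives
\begin{equation}\label{eq:flat}
\mu_{v(t)}(18c_0t)\le C\mu_{v(t)}(c_0t).
\end{equation}

\vskip2mm\noindent
\emph{Step 2. Two sets of equal weight.} Fix $\gamma_2>\max(\gamma_1,C_1/(18c_0))$. For $\gamma\in[\gamma_1,\gamma_2]$ put $t=\gamma h/s$ and $v=v(t)$. Then $Q=\gamma hK/t$ and $\log_k(1/t)\sim h$. Let
\[
W_1=\{K\le2c_0t\},\qquad W_2=\{K\ge18c_0t\}.
\]
By (\ref{eq:flat}), the complement of $W_1\cup W_2$ has $\Pi$-probability at most $Ce^{-c_0\gamma_1h}$. At $\gamma=\gamma_1$, (\ref{eq:jump}) gives
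\[
\Pi(W_1)\le Ce^{2\gamma_1h}\mu_v(t)/\mu_v(2t)\to0 .
\]
At $\gamma=\gamma_2$, (\ref{eq:Pi}) gives $\Pi(W_2)\to0$. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,2c_0]$ and to $0$ on $[18c_0,\infty)$. The number $\Pi[\chi(K/t)]$ is continuous in $\gamma$. For each large $n$, fix $\gamma$ at which it equals $1/2$. Then $\Pi(W_1)$ and $\Pi(W_2)$ both tend to $1/2$.

By Lemma \ref{lem:secant}, the functions $f/|f|_2$ lie in a fixed compact subset of $L^2(q)$. Hence there are a unit vector $\omega$ and a set $W_2'\subset W_2\cap\{Q\le C_1h\}$ such that $\Pi(W_2')\ge c$ and $\langle f,\omega\rangle\ge\frac23|f|_2$ on $W_2'$. Let $f_1$ and $f_2$ be the conditional means of $f$ under $\Pi$ on $W_1$ and $W_2'$. Then $|f_1|_2\le2\sqrt{c_0t}$ and $\langle f_2,\omega\rangle\ge4\sqrt{c_0t}$, so that
\begin{equation}\label{eq:sep}
n|f_1-f_2|_2^2\ge ch .
\end{equation}

\vskip2mm\noindent
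\emph{Step 3. The effect of the noise.} Let $\widehat\Pi$ be the probability measure proportional to $\exp(-\frac\beta2\sum_i|f(X_i,w)|^2)\varphi\,dw$, and put $U=\beta\sum_iS_i\cdot f(X_i,w)$. The posterior is proportional to $e^U\widehat\Pi$. The function $u\mapsto\log\widehat\Pi[e^{uU}]$ is convex and vanishes at $0$, so
\[
\beta B=E_w[U]\ge\log\widehat\Pi[e^U]\ge\widehat\Pi[U].
\]
In particular, the conditional expectation of $B$ given the inputs is nonnegative.

Consider the event $\eta\le n^{-1/4}\sqrt n$. It depends only on the inputs, and its probability tends to one. On this event, $|\frac\beta2\sum_i|f(X_i,w)|^2-Q|\le n^{-1/4}Q$. Also $\Pi[\exp(n^{-1/4}Q)]\le C$ by (\ref{eq:Pi}) and Jensen's inequality. Hence $\widehat\Pi\ge c\,\Pi$ on $W_1\cup W_2'$, where $Q\le Ch$. Jensen's inequality on each of these two sets gives
\[
\log\widehat\Pi[e^U]\ge\beta\max_{j=1,2}\sum_iS_i\cdot f_j(X_i)-C .
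\]
Given the inputs, the maximum has expectation
\[
\frac{\sigma}{\sqrt{2\pi}}\Bigl(\sum_i|f_1(X_i)-f_2(X_i)|^2\Bigr)^{1/2}.
\]
By (\ref{eq:eta}) and (\ref{eq:sep}), the sum is at least $ch-Chn^{-1/4}$. Therefore $E[B]\ge c\sqrt h$ for large $n$, and (\ref{eq:stein}) completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:state}}
\begin{proof}
By (\ref{eq:GTV}), (\ref{eq:AB}), (\ref{eq:stein}) and Lemma \ref{lem:moment},
\[
n(E[G]-E[T])=\beta\sigma^2E[V]+O(h/\sqrt n)
\]
uniformly in $v$. Since $\sigma^2=2S/N$, it remains to prove $E[V(T-S)]=O(h/\sqrt n)$. As $R\le Cn$, (\ref{eq:AB}) gives $A_2\le2R+C\eta\sqrt R$, and so $\|A_2\|_2\le Ch$. Both $V$ and $A_3$ lie between $0$ and $A_2$. Moreover $\|B\|_2\le\|\xi\|_4\|R\|_2^{1/2}\le C\sqrt h$. It follows from (\ref{eq:GTV}) that $\|T-S\|_2\le C/\sqrt n$. The Cauchy--Schwarz inequality gives the required bound.
\end{proof}

\subsection{Proof of Theorem \ref{th:cool}}
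\begin{proof}
Jensen's inequality gives $n(G-S)\le R$. If $\liminf\beta/h>0$, then $E[R]\le C$ by Lemma \ref{lem:moment}. Otherwise $\beta=o(h)$ along a subsequence. Along it, Lemmas \ref{lem:reduce} and \ref{lem:conc} give $n\sup_v(E[G]-S)\sim\kappa h/\beta\to\infty$.
\end{proof}

\section{Conclusion}

We have shown that the worst case of the singular regression problem is described by the logarithmic depth and the jump constant. The only possible departures from the rate $1/n$ are iterated logarithms, and all of them occur. The relation between the generalization and training errors is uniform at every depth. For $d\ge2$, the largest finite depth of a model with $d$ parameters lies between $\lfloor d/2\rfloor+1$ and $d+2$. We have not determined its exact value, nor a leading constant in (\ref{eq:V}).

\section*{Appendix}

We prove Theorem \ref{th:examples} with the help of two lemmas.

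\begin{lemma}\label{lem:moments}
Let $q$ have bounded support and fix $J$. For $f(x)=\sum_{j=1}^Ja_j\sin(b_jx)$ with $a_j\in\R$ and $|b_j|\le1$, put $m_i=\sum_ja_jb_j^{2i+1}$. Then $|f|_2\asymp\sum_{i=0}^{J-1}|m_i|$.
\end{lemma}
\begin{proof}
The function $f$ solves $\prod_j(\partial_x^2+b_j^2)f=0$, and its initial data at $0$ are zeros and the numbers $\pm m_i$, $i<J$. The norm of a solution is continuous in the $b_j$ and the initial data. It is positive for nonzero data, since the solution is analytic. Now use compactness and homogeneity.
\end{proof}

\begin{lemma}\label{lem:one}
Let $k\ge2$. Suppose that for each $0<\epsilon<1$, with constants that may depend on $\epsilon$,
\begin{equation}\label{eq:crit}
\sup_v\frac{\mu_v(t)}{\mu_v(\epsilon t)}\asymp\log_{k-1}(1/t)\qquad(t\to0).
\end{equation}
Then the depth is $k$ and $\kappa=1$.
\end{lemma}
\begin{proof}
The choice $\epsilon=1/2$ gives the depth. Applying (\ref{eq:up}) when $\tau\ge1/s$ gives $(1-\epsilon)\kappa\le1$. Applying (\ref{eq:low}) with $t'=\epsilon\log_ks/s$ and $t=\epsilon t'$ gives $\kappa\ge\epsilon^2$. Both hold for all $0<\epsilon<1$.
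\end{proof}

\begin{proof}[Proof of Theorem \ref{th:examples} (1)]
Let $v$ have $a_1=\rho$, $b_1=1/2$ and $a_2=b_2=0$, with $\rho>0$ small. By Lemma \ref{lem:moments} with $J=4$, there is $c_1>0$ such that $K(w,v)\le c_1\rho^2$ implies $|m_0|,|m_1|\le\rho$ and $m_2\ge\rho/50$, where the $m_i$ are those of $r(\cdot,w)$. The identity
\[
m_2=(b_1^2+b_2^2)m_1-b_1^2b_2^2m_0
\]
then gives $\max(b_1^2,b_2^2)\ge1/150$. By symmetry assume $b_1^2\ge1/150$. For each such $b_1$, the condition
\[
|a_2b_2(b_2^2-b_1^2)|=|m_1-b_1^2m_0|\le2\rho
\]
confines $(a_2,b_2)$ to a set of area $O(\rho\log(1/\rho))$. The condition $|m_0|\le\rho$ confines $a_1$ to an interval of length $O(\rho)$. Hence $\mu_v(c_1\rho^2)\le C\rho^2\log(1/\rho)$.

On the other hand, the set
\[
\rho^{1/3}\le b_1,b_2\le2\rho^{1/3},\qquad|a_2|\le1/10,\qquad|a_1b_1+a_2b_2|\le\rho
\]
lies in $W$ and has volume comparable to $\rho^{4/3}$. By Taylor's formula, $K(w,v)\le C_2\rho^2$ on it. So $\mu_v(C_2\rho^2)\ge c\rho^{4/3}$. A bounded number of doublings leads from $c_1\rho^2$ past $C_2\rho^2$. Therefore $D(t)\ge c\log(1/t)$ for some $t\asymp\rho^2$, and Lemma \ref{lem:depth} gives $k=1$.
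\end{proof}

\begin{proof}[Proof of Theorem \ref{th:examples} (2)]
We verify (\ref{eq:crit}) for $k=2$. By Lemma \ref{lem:moments}, $\sqrt K$ is comparable to the Euclidean distance between the points $(m_0,m_1)=(ab,ab^3)$. The image of the prior has density proportional to $1/|m_1|$ on $\Omega\cup(-\Omega)$, where
\[
\Omega=\{0\le m_0\le1,\ m_0^3\le m_1\le m_0\}
\]
is a convex body. Consider discs centered at a point $(m_0,m_1)\in\Omega$, and let $\rho$ be small. By convexity, the disc of radius $\epsilon\rho$ has mass at least $c_\epsilon\rho^2/(m_1+\rho)$. The disc of radius $\rho$ has mass at most $C\rho^2/m_1$ if $m_1\ge2\rho$. If $m_1<2\rho$, its mass is at most
\[
C\int_{|u-m_0|\le\rho}\log\max(1,3\rho/|u|^3)\,du\le C\rho\log(1/\rho).
\]
This proves the upper bound in (\ref{eq:crit}).

For the lower bound take $r(x,v)=\rho\sin x$. Let $\Delta>0$ be the distance in $L^2(q)$ from $\sin x$ to the line $\R x$, attained at $px$. Fix $0<\delta<1$. We have
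\[
|a\sin(bx)-abx|_2\le C|ab|\,b^2 .
\]
If $|f|_2\le(1-\delta)\Delta\rho$, then $|ab|\le C\rho$ by Lemma \ref{lem:moments}, and $r(\cdot,w)$ is at distance at least $\delta\Delta\rho$ from the line. Hence $|b|\ge c_\delta$, and such parameters have measure at most $C_\delta\rho$. The set $\{|f|_2\le(1+\delta)\Delta\rho\}$ contains
\[
\{|ab-p\rho|\le c_\delta\rho,\ C\rho\le b\le c_\delta\}
\]
for suitable constants, so its measure is at least a constant times $\rho\log(1/\rho)$. Choose $\delta$ with $(1-\delta)^2=\epsilon(1+\delta)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:examples} (3)]
Put $J=k-2$. The parameters are $a_j,b_j$ for $0\le j\le J$, with $b_0\in[0,2\pi]$ and all the others in $[0,1]$. Define
\[
\theta_0=a_0\sin b_0,\qquad\theta_j=a_jb_j\quad(1\le j\le J),\qquad\theta_{J+1}=1 .
\]
Let $q$ be standard normal on $\R^{J+1}$ and let $r(x,w)=\sum_{j=0}^J\theta_jx_j$. Then $\sqrt{2K}$ is the Euclidean distance between the vectors $\theta=(\theta_0,\dots,\theta_J)$, which fill the box $[-1,1]\times[0,1]^J$. With indices from $0$ to $J$, take
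\[
\varphi\propto(1+\cos b_0)\Bigl\{b_0\prod_j(a_j+\theta_{j+1})+\sum_ia_i\prod_{j\ne i}(a_j+\theta_{j+1})\Bigr\}.
\]
The basic assumptions hold.

We first compute the density of $\theta$. Put $L(u)=\log(e/|u|)$. For $j\ge1$, the images of $da_jdb_j$ and $a_j\,da_jdb_j$ have the densities $\log(1/\theta_j)\asymp(1-\theta_j)L(\theta_j)$ and $1-\theta_j$.

For $j=0$ put $g=\sin b_0$. The image of $(1+\cos b_0)db_0$ is $2dg/\sqrt{1-g^2}$. An extra factor $b_0$ multiplies this image by a function comparable to $1$ for $g<0$ and to $g$ for $g>0$. The image of $da_0\,dg/\sqrt{1-g^2}$ under $\theta_0=a_0g$ has density
\[
\int_{|\theta_0|}^1\frac{dg}{g\sqrt{1-g^2}}\asymp\sqrt{1-|\theta_0|}\;L(\theta_0).
\]
With an extra factor $a_0$ or $|g|$, this density becomes $\sqrt{1-\theta_0^2}$ or $\arccos|\theta_0|$. Both are comparable to $\sqrt{1-|\theta_0|}$.

Now put $p_j=\theta_{j+1}L(\theta_j)$, $\omega=\sqrt{1-|\theta_0|}\prod_{j=1}^J(1-\theta_j)$, and define on the whole box
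\[
\pi_+=\omega\prod_j(1+p_j),\qquad\pi_-=\omega\sum_i\prod_{j\ne i}(1+p_j)\le(J+1)\pi_+ .
\]
The second summand of $\varphi$ contributes a density comparable to $\pi_-$. The first contributes a density comparable to $\pi_+$ for $\theta_0<0$, and at most $C\pi_-$ for $\theta_0>0$. So the density of $\theta$ is comparable to $\pi_+$ for $\theta_0<0$ and to $\pi_-$ for $\theta_0>0$.

Each of $\pi_\pm$ is a sum of products of nonnegative powers of $|\theta_j|$, $1-|\theta_j|$ and $L(\theta_j)$. Consider its integral over the part of the box within a small distance $\rho$ of a point $\theta$ of the box. Comparing the ball with cubes and integrating each coordinate, we see that this integral is comparable to $\rho^{J+1}$ times the same expression, with $|\theta_j|$ replaced by $\tilde\theta_j=\max(|\theta_j|,\rho)$ and $1-|\theta_j|$ by $\max(1-|\theta_j|,\rho)$. Thus each integral changes by a bounded factor if $\rho$ is multiplied by a constant or the center moves by $O(\rho)$. The ratio of the integral of $\pi_+$ to that of $\pi_-$ is comparable to $1+\tilde p$, where
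\[
\tilde p=\min_{0\le j\le J}\tilde\theta_{j+1}L(\tilde\theta_j),\qquad\tilde\theta_{J+1}=1 .
\]
If $\tilde p\ge1$, then $L(\tilde\theta_{j+1})\le1+\log L(\tilde\theta_j)$ for all $j<J$. As $L(\tilde\theta_0)\le L(\rho)$, we obtain
\[
\tilde p\le L(\tilde\theta_J)\le C\log_{J+1}(1/\rho).
\]
With $t=\rho^2/2$ this proves the upper bound in (\ref{eq:crit}).

For the lower bound take the center $\theta_0=\sqrt\epsilon\,\rho$ and $\theta_{j+1}=L(\theta_j)^{-1/2}$ for $j<J$. Then $L(\theta_j)\asymp\log_{j+1}(1/\rho)$ and $\tilde p\asymp\log_{J+1}(1/\rho)$. The ball of radius $\sqrt\epsilon\,\rho$ lies in $\{\theta_0\ge0\}$, while the ball of radius $\rho$ contains a ball of radius $(1-\sqrt\epsilon)\rho/2$ in $\{\theta_0\le0\}$. This proves (\ref{eq:crit}), and Lemma \ref{lem:one} completes the proof.
\end{proof}

\end{document}
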